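# A sharp threshold for approximate string comparison with blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem *maximum common characters in blocks* (MCCB) asks to cover as much of two strings as possible by disjoint common substrings of length at least $k$. It was known to be NP-complete for $k=3$ and an unbounded alphabet. We consider two strings of length $n$ over $q$ letters, with $2\le q\le n$ and $2\le k\le n^{1-\varepsilon}$. We show that MCCB is NP-complete whenever $q^{2k-1}\ge n^{\varepsilon}$. Assuming P ≠ NP, we also determine the smallest additive error with which the covered fraction can be computed in polynomial time. For a fixed alphabet and $k=\lceil c\log_q n\rceil$, it is $n^{2c-1}$ up to polylogarithmic factors if $0<c<1/2$, and $\Theta(1-1/(2c))$ if $c>1/2$. Moreover, it is NP-hard to tell a complete cover from one that must miss a constant fraction of the characters. This holds for every fixed $k\ge2$ with at most two copies of each letter per string, and for binary strings with $k=O(\log n)$.

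*Keywords:* Approximate string matching; Block moves; Hardness of approximation; Integer programming; Parameterized complexity

## 1. Introduction

Two records that describe the same object often contain the same fragments in a different order. A similarity measure for such data should reward long common fragments wherever they occur, and ignore short ones, which may agree by accident. The measure Carla (Mergen and Heuser, 2005) does so through the following problem, which Ritt et al. (2009) named *maximum common characters in blocks* (MCCB):

**Instance** Two strings $s,t$ over an alphabet of size $q$, and an integer $k>0$.

**Solution** A set of *blocks*, pairwise disjoint in $s$ and in $t$. A block is an interval of $s$ together with an interval of $t$ that spell the same word, of length at least $k$.

**Objective** Maximize the total length of the blocks.

We write OPT for the optimal value and take $|s|=|t|=n\ge k$ throughout. The similarity is then $\sigma(s,t)=\mathrm{OPT}/n$. An algorithm has *error* $\eta$ if its output is always within $\eta$ of $\sigma(s,t)$.

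Ritt et al. proved that MCCB is NP-complete. Their reduction uses $k=3$ and $\Theta(n)$ letters, and gives no constant gap. It leaves open the case $k=2$, the small alphabets found in applications, and the accuracy with which $\sigma$ can be approximated.

We address these questions together. Long blocks can be split, so we may assume that all blocks have length between $k$ and $2k-1$. The complexity turns out to be governed by the number of words of the *largest* of these lengths,
$$D=q^{2k-1}.$$
Under mild conditions on $k$ and $q$, stated in Theorem 1, NP-hardness begins when $D$ is a fixed power of $n$. A vanishing error is attainable while $D=o(n/k)$. Once $D\ge k^Cn$, for an absolute constant $C$, the best error is $\Theta(\rho)$ unless P = NP, where
$$\rho=1-\frac{\log_q n}{2k}.$$
Table 1 shows the consequences for a fixed alphabet.

**Table 1.** MCCB over a fixed alphabet of size $q\ge 2$. Optimality of the errors assumes P ≠ NP.

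| Minimum block length $k$ | Exact problem | Best polynomial-time error |
|---|---|---|
| constant | polynomial | $0$ |
| $\lceil c\log_q n\rceil$, $0<c<1/2$ | NP-complete | $n^{2c-1}$, up to polylogarithmic factors |
| $\lceil c\log_q n\rceil$, $c>1/2$ | NP-complete | $\Theta(1-1/(2c))$ |
| $\log_q n\le k\le n^{1-\varepsilon}$ | NP-complete | $\Theta(1)$ |

## 2. Related work

To our knowledge, the theorem of Ritt et al. (2009) is the only published hardness result for MCCB itself. Greedy string tiling (Wise, 1993) is a heuristic for the same objective, and Lopresti and Tomkins (1997) prove hardness for more general block edit models. Minimum common string partition is APX-hard with two copies of each letter (Goldstein et al., 2005), but it counts blocks and does not restrict their length.

MCCB is a special case of weighted independent set in 2-interval graphs, and so has a 4-approximation (Bar-Yehuda et al., 2006). Hardness for these graphs does not transfer directly, because in MCCB every pair of equal substrings of length at least $k$ is available.

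Lyngsø (2004) studies an RNA folding problem that resembles the case $k=2$. It is NP-hard for unbounded alphabets, and polynomial for fixed ones by a dynamic program that counts short words. Our Proposition 4 uses this idea. Lyngsø also reduces from bin packing for a related model, as we do in Section 7.

Two other ideas are borrowed. Proposition 1 is a variant of the reductions from satisfiability to interval selection (Spieksma, 1999). The rounding in Section 4 adapts the method of Alon and Graur (2020) for necklace splitting, which alternates between taking basic solutions and halving intervals.

Section 3 proves the lower bounds on the error. Section 4 rounds an integer linear program, and Section 5 compares the two bounds. Section 6 treats complete covers, and Section 7 treats $k$ and $q$ as parameters.

## 3. Hardness of MCCB

Let $k=k(n)$ and $q=q(n)$ be integer functions computable in time polynomial in $n$. We write MCCB$(k,q)$ for the restriction of MCCB to these values, with alphabet $\{0,\dots,q-1\}$. Inequalities between such functions need only hold for large $n$.

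**Theorem 1.** *There are absolute constants $C\ge3$ and $\delta>0$ with the following property. Suppose that, for some fixed $\varepsilon>0$,*
$$2\le k\le n^{1-\varepsilon},\qquad 2\le q\le n,\qquad D\ge n^{\varepsilon}.$$
*Then the decision version of MCCB$(k,q)$ is NP-complete. Moreover:*

(a) *if $D\ge k^Cn$, it is NP-hard to achieve error $\delta\rho$;*

(b) *if $D\le k^Cn$, it is NP-hard to achieve error $\delta D/(k^{C+1}n)$.*

We first encode a formula by words of length almost $2k$ over a large alphabet. We then map this alphabet to $q$ letters. This may create many accidental matches of length $k$. However, each word has room for only one block, so it suffices to control the matches of nearly full length.

### 3.1. A placement problem

Consider formulas with three distinct variables per clause and exactly five occurrences of each variable. Feige (1998) shows that it is NP-hard to distinguish the satisfiable ones from those in which every assignment falsifies a certain constant fraction of the clauses. We need two standard variants.

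**Lemma 1.** *There is a constant $\gamma>0$ with the following property. Call a formula with $m$ clauses* far *if every assignment falsifies at least $\gamma m$ of them. It is NP-hard to distinguish satisfiable from far formulas in each of these classes:*

(i) *clauses have at most three literals, and each variable has exactly three occurrences, not all of the same sign;*

(ii) *each clause has either one literal or three literals not all of the same sign, and each variable has at most five occurrences.*

**Proof.** For (i), replace the five occurrences of each variable by new variables $x_1,\dots,x_5$, and add the clauses $\bar x_i\vee x_{i+1}$ cyclically. This multiplies the number of clauses by four. Suppose an assignment falsifies $f$ clauses. Every inconsistent cycle contains a falsified clause, and making it consistent affects at most five original clauses. Hence some assignment falsifies at most $5f$ clauses of the original formula.

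For (ii), replace each clause $x\vee y\vee z$ with three positive literals by $(x\vee y\vee\bar u)\wedge(u\vee z\vee\bar v)\wedge(v)$, with new variables $u,v$. Treat clauses with three negative literals symmetrically. This at most triples the number of clauses, and a falsified original clause forces a falsified new one.

Both transformations preserve satisfiability. □

Given a formula of class (i), we define an acyclic digraph.

- A clause $j$ has two vertices $j_0,j_1$ and an arc $c_j=(j_0,j_1)$.
- A variable $x$ has four vertices $x_0,\dots,x_3$. Order its occurrences so that the second differs in sign from the other two. If its $i$th occurrence $o$ lies in clause $j$, add the arcs $a_o=(x_{i-1},x_i)$ and $b_o=(x_i,j_0)$.

We call the following paths *chains*: the path $(a_{o_1},a_{o_2},a_{o_3})$ of each variable, and the paths $(a_o,b_o)$ and $(b_o,c_j)$ for each occurrence $o$ in a clause $j$. There are $N\le7m$ arcs. The chains have total length at most $15m$, and every vertex or arc lies on at most six chains.

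A *placement* assigns some of the arcs to one chain containing them, so that no chain receives two of its consecutive arcs.

**Proposition 1.** *If the formula is satisfiable, all $N$ arcs can be placed. If it is far, at most $N-\gamma m$ arcs can be placed.*

**Proof.** Given a satisfying assignment, select one true occurrence $o$ in each clause $j$. Place $c_j$ on $(b_o,c_j)$, place $b_o$ on $(a_o,b_o)$, and place $a_o$ on the chain of its variable. For every other occurrence $o$ in $j$, place $b_o$ on $(b_o,c_j)$ and $a_o$ on $(a_o,b_o)$. Consecutive arcs of a variable chain belong to opposite literals, so this is a placement.

Conversely, take any placement. The occurrences $o$ with $a_o$ placed on a variable chain are consistent, so some assignment makes them all true. Suppose that $c_j$ and all $a_o,b_o$ with $o$ in clause $j$ are placed. Then $c_j$ is on some $(b_o,c_j)$. This forces $b_o$ onto $(a_o,b_o)$ and $a_o$ onto its variable chain, so $j$ is satisfied. Thus each falsified clause has an unplaced arc of its own. □

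### 3.2. Encoding with $q$ letters

**Proposition 2.** *There is an absolute constant $K\ge2$ with the following property. Take a formula of class (i) with $m$ clauses, and integers $k\ge2$, $n\ge30km$, $2\le q\le n$ and $r,g\ge1$. Put*
$$\ell=2k-1-2(r-1),\qquad \lambda=\ell-g+1,\qquad d=2g-1,$$
*and suppose that*
$$3d\le\ell,\qquad g\ge K(r-1),\qquad q^r\ge Kk^4,\qquad q^\lambda\ge Kk^2m. \tag{1}$$
*Then strings $s,t$ of length $n$ over $q$ letters can be constructed in deterministic polynomial time, such that $\mathrm{OPT}\ge N\ell$ if the formula is satisfiable, and $\mathrm{OPT}\le N\ell-\gamma gm/2$ if it is far.*

**Proof.** Conditions (1) give $r\le g\le d\le\ell/3<k$. Since $2k+1=\ell+2r\le5\ell/3$, they also give $\ell>k$.

*Construction.* Give each vertex $v$ a word $P_v$ of $d$ indeterminates, and each arc $e$ a word $M_e$ of $\ell-2d$ indeterminates. All these indeterminates are distinct. The word of an arc $e=(v,v')$ is $w_e=P_vM_eP_{v'}$, of length $\ell$. The word of a chain with vertices $v_0,v_1,\dots$ and arcs $e_1,e_2,\dots$ is $P_{v_0}M_{e_1}P_{v_1}M_{e_2}P_{v_2}\cdots$. It repeats no indeterminate, and the words of its consecutive arcs overlap in $d$ positions.

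Let $s^*$ be $0^rw_{e_1}0^rw_{e_2}\cdots w_{e_N}0^r$, listing all arcs, padded with zeros to length $n$. Let $t^*$ be the concatenation of all chain words, padded with ones to length $n$. Before padding, both have length less than $30km$. For a map $\phi$ from indeterminates to letters, put $s=\phi(s^*)$ and $t=\phi(t^*)$. For every $\phi$, a placement of all arcs gives a solution of value $N\ell$.

*Accidental matches.* Let $u$ be a substring of $w_e$ and $v$ a substring of $t^*$, both of length $\lambda$. Since $u$ omits only $g-1\le d$ symbols of $w_e$, it contains $M_e$. The indeterminates of $M_e$ appear in $t^*$ only inside copies of $w_e$. Therefore:

> (∗) If $u$ and $v$ agree at one position of $M_e$, then $v$ is the corresponding part of a copy of $w_e$ in a chain word, and $u=v$.

Let $X$ be the number of pairs of such strings with $u\ne v$ and $\phi(u)=\phi(v)$. Let $Y$ be the number of occurrences of $0^r$ in $t$. We claim that, for a far formula,
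$$\mathrm{OPT}\le N\ell-\gamma gm+gX+2kY+2(r-1)N. \tag{2}$$

Take an optimal solution with block lengths below $2k$. The blocks containing $0^r$ contribute at most $2kY$, and we discard them. Since $k\ge r$, each remaining block meets exactly one arc word in $s$, and extends at most $r-1$ positions beyond it on either side. This range has length $2k-1$, so at most one remaining block meets each arc word. The positions outside the arc words contribute at most $2(r-1)N$.

Call $e$ *long* if a remaining block covers at least $\lambda$ positions of $w_e$. For each long arc, choose $\lambda$ consecutive covered positions. They carry a substring $u$ of $w_e$, matched to a substring $v$ of $t^*$. As $u$ determines $e$, we have $u=v$ for all but at most $X$ long arcs. Assign each arc with $u=v$ to the chain given by (∗).

Two consecutive arc words of a chain span only $2\ell-d=2\lambda-1$ positions, so this assignment is a placement. By Proposition 1, at least $\gamma m-X$ arcs are not long. Each of their words has at most $\lambda-1=\ell-g$ covered positions. This proves (2).

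*Choice of $\phi$.* First let the values of $\phi$ be independent and uniform. There are $gN$ strings $u$, and at most $30km$ distinct strings $v$. If $u$ and $v$ share no indeterminate, then $\phi(u)=\phi(v)$ has probability $q^{-\lambda}$.

Each indeterminate occurs at most six times in $t^*$, so at most $6\ell^2$ strings $v$ share an indeterminate with a given $u$. If such a $v$ differs from $u$, then by (∗) they differ at all $\ell-2d\ge\ell/3$ positions of $M_e$. Join the two symbols at each of these positions by an edge. The resulting graph has at least $\ell/3$ non-isolated vertices, of which at most one, the padding letter $1$, is a constant. It therefore contains a forest with at least $\ell/6$ edges. The equalities along this forest are independent, each with probability $1/q$. Hence
$$\mathbb E X\le gN\left(30km\,q^{-\lambda}+6\ell^2q^{-\ell/6}\right)\le7m\left(30/K+6\ell^3q^{-\ell/6}\right).$$
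With $Q=q^\ell\ge K$ we have $\ell^3q^{-\ell/6}\le(\log_2Q)^3Q^{-1/6}$, which tends to zero as $Q$ grows.

A substring of $t^*$ of length $r$ that avoids the padding meets at most two chain words. It thus contains at least $r/2$ distinct indeterminates, and
$$2k\,\mathbb EY\le60k^2m\,q^{-r/2}\le60m/\sqrt K.$$
Also $2(r-1)N\le14gm/K$. For a sufficiently large absolute constant $K$, both $\mathbb E(gX+2kY)$ and $2(r-1)N$ are at most $\gamma gm/4$.

Finally, $gX+2kY$ is a weighted sum of polynomially many indicators of systems of equalities. After some values of $\phi$ are fixed, the conditional probability of each system can be read from the connected components of its equalities. The method of conditional expectations therefore finds, in polynomial time, a map $\phi$ with $gX+2kY\le\gamma gm/4$. Inequality (2) completes the proof. □

### 3.3. Choice of the parameters

**Proof of Theorem 1.** A solution can be checked in polynomial time, so the problem is in NP. Put $c_0=4+\log_2K$, so that $k^{c_0}\ge Kk^4$, and put $C=12Kc_0$. Define
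$$n'=\min\{n,\lfloor D/k^C\rfloor\},\qquad \Delta=\log_q(D/n').$$
Since $k\le\log_2D$, the hypotheses give $n'/k\ge n^{\varepsilon/2}$ for large $n$. Also $C\log_qk\le\Delta\le2k-1$.

Given a formula of class (i) with $m_0$ clauses, choose a large $n$, polynomial in $m_0$, with $n^{\varepsilon/2}\ge30m_0$. Take disjoint copies of the formula so that the number $m$ of clauses satisfies $n'/(60k)\le m\le n'/(30k)$. Copying preserves being satisfiable and being far.

Let $r$ be the least integer with $q^r\ge k^{c_0}$, and let $g=1+\lfloor\Delta/12\rfloor$. Then
$$r-1<c_0\log_qk\le\Delta/(12K),$$
so the second and third conditions in (1) hold. For the first, if $\Delta<12$ then $g=r=1$ and $3d=3\le\ell$. Otherwise,
$$3d\le3+\Delta/2\le3\Delta/4\le\Delta-2(r-1)\le\ell.$$
For the fourth, $\lambda=2k-1-2(r-1)-(g-1)\ge2k-1-\Delta/2$, and thus
$$q^\lambda\ge n'q^{\Delta/2}\ge n'k^{C/2}\ge Kk^2m.$$

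Proposition 2 now gives NP-hardness. Since $13g\ge\Delta+1$, the similarities in its two cases are separated by at least
$$\frac{\gamma gm}{2n}\ge\frac{\gamma(\Delta+1)\,n'}{1560\,kn}.$$
In case (a), $n'=n$ and $\Delta+1=2k\rho$. In case (b), $n'\ge D/(2k^C)$. With $\delta=\gamma/7000$, the stated error is less than half the separation in both cases. □

## 4. An integer linear program

In this section we formulate MCCB as a pair of path problems, coupled by one variable per word. We then round the linear relaxation, with a loss controlled by the number of words.

### 4.1. Formulation

Let $k\ge2$, and fix an integer $\lambda$ with $k\le\lambda\le2k-1$. Let $\mathcal W$ be the set of common substrings of $s$ and $t$ with length between $k$ and $\lambda$. Its size is polynomial in $n$, and at most $W=2q^\lambda$.

The digraph $G_s$ has vertices $0,\dots,n$ and unlabeled arcs $(i-1,i)$. It also has an arc $(i,j)$ labeled $w$ whenever $s[i+1..j]=w\in\mathcal W$. Let $A_s(w)$ be the set of arcs labeled $w$. Define $G_t$ and $A_t(w)$ likewise. The program is
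$$\text{Maximize}\quad\sum_{w\in\mathcal W}|w|\,z_w \tag{3}$$
subject to
$$x\text{ and }y\text{ are unit flows from }0\text{ to }n\text{ in }G_s\text{ and }G_t, \tag{4}$$
$$\sum_{a\in A_s(w)}x_a=z_w=\sum_{a\in A_t(w)}y_a,\qquad w\in\mathcal W, \tag{5}$$
$$x\text{ and }y\text{ are integral}. \tag{6}$$

Take an optimal solution of MCCB with block lengths below $2k$, and shorten every block to length at most $\lambda$. This shows that the program has value at least $\frac{\lambda}{2k-1}\mathrm{OPT}$.

### 4.2. Rounding

Let $\psi(x)=x\log_2(2+1/x)$. This function is increasing for $x>0$ and tends to zero with $x$.

**Proposition 3.** *For $2\le k\le\lambda\le2k-1$, one can find in polynomial time a solution of MCCB of value at least*
$$\frac{\lambda}{2k-1}\,\mathrm{OPT}-O\!\left(n\,\psi(kq^\lambda/n)\right).$$

**Proof.** Solve the relaxation (3)–(5), and decompose each flow into $O(n^2)$ weighted paths.

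A *packing* of a segment of $s$ or $t$ is a set of disjoint occurrences of words of $\mathcal W$ inside the segment. Its *count vector* records how often it uses each word. We use separate coordinates for $s$ and $t$, so there are at most $2W$ coordinates.

We maintain a partition of both strings into segments, each with a probability distribution on its packings. A segment is *fractional* if more than one packing has positive weight. Let $V$ be the sum of the expected count vectors of all segments. Initially the segments are $s$ and $t$, the distributions come from the paths, and $V=(z,z)$. A round has two steps.

1. Regard the weights of the current packings as nonnegative unknowns. Require that they sum to one on each segment and give the same $V$. Pass to a basic feasible solution, and drop the packings of weight zero. The number of positive weights exceeds the number of segments by at most $2W$, so at most $2W$ segments are fractional.
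2. Cut each fractional segment in half. Delete from each of its packings the occurrence crossing the cut, if any, and give each half the induced distribution. A cut increases no coordinate of $V$, and decreases their sum by at most one.

After $R=\lceil\log_2(n/(k-1))\rceil$ rounds, a fractional segment would be shorter than $k$. Such a segment has only the empty packing, so no fractional segment remains. Round $i$ makes at most $\min\{2^i,2W\}$ cuts. The total number $T$ of cuts therefore satisfies
$$T\le4W+2W\max\{0,R-\log_2W\}=O\!\left(W\log_2\left(2+\frac{n}{kW}\right)\right).$$

We end with one packing of $s$ and one of $t$. They use each word $w$ respectively $a_w\le z_w$ and $b_w\le z_w$ times, where $\sum_w\big((z_w-a_w)+(z_w-b_w)\big)\le T$. For each $w$, form
$$\min\{a_w,b_w\}\ge z_w-(z_w-a_w)-(z_w-b_w)$$
blocks. The loss against the relaxation is at most $\lambda T=O(n\,\psi(kq^\lambda/n))$.

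There are always at most $2n$ segments, with $O(n^2)$ packings each. A round multiplies the common denominator of the weights by a subdeterminant of an integer matrix of polynomial size with entries at most $n$. Hence the procedure takes polynomial time. □

## 5. Theoretical comparison of the bounds

We first show that the hypotheses $D\ge n^\varepsilon$ and $k\le n^{1-\varepsilon}$ of Theorem 1 are needed, assuming the exponential time hypothesis (ETH).

**Proposition 4.** *MCCB can be solved in time $n^{O(\min\{D,\,n/k\})}$. In particular, if $\min\{D,n/k\}=n^{o(1)}$, then MCCB$(k,q)$ is not NP-hard unless ETH fails.*

**Proof.** Take $\lambda=2k-1$ in Section 4.1. For $i=0,\dots,n$, compute the set of count vectors of the paths from $0$ to $i$ in $G_s$, and do the same in $G_t$. Each set has at most $(n+1)^{2D}$ elements. The best vector reaching vertex $n$ in both graphs gives OPT. Alternatively, enumerate all sets of at most $n/k$ blocks. If $\min\{D,n/k\}=n^{o(1)}$, the time is $2^{n^{o(1)}}$, and NP-hardness would give a subexponential algorithm for 3-SAT. □

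We can now complete the main result.

**Theorem 2.** *Under the hypotheses of Theorem 1, the following errors are achievable in polynomial time.*

(a) *If $D\ge k^Cn$, error $O(\rho)$. Unless P = NP, this is optimal up to an absolute constant factor.*

(b) *If $D\le k^Cn$, error $O(\psi(kD/n))$. Unless P = NP, this is optimal up to a factor $(\log n)^{O(1)}$.*

**Proof.** For (b), apply Proposition 3 with $\lambda=2k-1$. The inequality $2^{2k-1}\le k^Cn$ gives $k=O(\log n)$, so the error is within a polylogarithmic factor of the bound in Theorem 1(b).

For (a), put $\Delta=\log_q(D/n)=2k\rho-1$, so that $\Delta\ge3\log_qk$ and $\rho\ge1/(2k)$. Let $\lambda=\lfloor\log_q(n/k^3)\rfloor$. Then
$$0\le2k-1-\lambda<\Delta+3\log_qk+1\le2\Delta+1<4k\rho.$$
If $\lambda<k$, this gives $\rho>1/4$, and the empty solution has error $O(\rho)$. Otherwise Proposition 3 gives error at most
$$\frac{4k\rho}{2k-1}+O(\psi(k^{-2}))=O(\rho+1/k)=O(\rho).$$
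Theorem 1(a) is the matching lower bound. □

For fixed $q$ and $k=\lceil c\log_qn\rceil$, we have $D=\Theta(n^{2c})$ and $\rho\to1-1/(2c)$. For fixed $q$ and $k\ge\log_qn$, we have $\rho\ge1/2$, and $D\ge k^Cn$ for large $n$. Together with Proposition 4, this gives Table 1.

For fixed $k\ge2$, the threshold lies in the alphabet size instead. Proposition 3 gives error $o(1)$ when $q=o(n^{1/(2k-1)})$. Theorem 1(a) makes error $\delta/(2k)$ NP-hard when $2^Cn^{1/(2k-1)}\le q\le n$.

## 6. Hardness of complete covers

MCCB is easy for $k=1$, where it suffices to count letters. It is also easy when one string, say $s$, repeats no letter. Disjoint intervals of $s$ then have disjoint occurrences in $t$, so the problem is weighted interval scheduling in $s$. The next theorem shows that hardness begins immediately beyond these cases.

**Theorem 3.** *There is an absolute constant $\delta'>0$ such that it is NP-hard to distinguish $\sigma(s,t)=1$ from $\sigma(s,t)\le1-\delta'$ in each of these cases:*

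(a) *$k\ge2$ is any fixed integer, and each letter occurs at most twice in each string;*

(b) *the strings are binary, and $k=O(\log n)$ is part of the input.*

In these cases the distance $1-\sigma$ therefore has no polynomial-time approximation within any factor, unless P = NP.

**Proof.** We start with $k=2$ and with two lists of words in place of the two strings. A block must lie within one word of each list.

*Construction.* Take a formula of class (ii) with $m$ clauses. We build an acyclic digraph whose vertices are *crossings*, with two entering and two leaving arcs, and *terminals*, of degree one. Crossings and arcs carry words, and all their letters are distinct. An arc may carry the empty word. Every letter has color 0 or 1.

- For each variable $x$, create a path of crossings $x_1,\dots,x_{20}$ joined by empty arcs. Crossing $x_i$ carries a single letter, also called $x_i$, of color $i\bmod2$. It *stands for* $x$ if $i$ is odd, and for $\bar x$ if $i$ is even.
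- For a clause $A\vee B\vee F$, let $A$ be the literal whose sign differs from the other two. Choose a crossing $f$ standing for $F$ in the first half of its path. Choose crossings $a,b$ standing for $\bar A,\bar B$ in the second halves of their paths. Add a crossing $c$ carrying two letters $c_1c_2$. Add an arc $(f,c)$ carrying one letter $p$, an empty arc $(c,a)$, and an arc $(c,b)$ carrying one letter $p'$.
- For a clause $(A)$, choose a crossing $a$ standing for $\bar A$, and add an empty arc from $a$ to a new terminal.
- Supply each arc still missing at a crossing from or to a new terminal, and give it a word of two letters.

A variable has at most five occurrences, so we can choose every crossing at most once. There are no parallel arcs. Listing the first halves, then the clause crossings, and then the second halves shows that the digraph is acyclic.

In a clause with three literals, $f$ and $a$ have one color and $b$ has the other. We can thus color the new letters so that $f\,p\,c_1c_2\,a$ and $c_2\,p'\,b$ alternate. Coloring the terminal arcs accordingly makes the colors alternate along every path.

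At each crossing, number the entering arcs 1, 2 and the leaving arcs 1, 2. Continuing always along the arc with the same number decomposes the digraph into paths between terminals. Let $S_1,\dots,S_j$ be the words that they spell. Continuing always along the arc with the other number gives words $T_1,\dots,T_j$. In each list, arc letters occur once and crossing letters twice. The total length is $O(m)$.

*Solutions.* Every solution extends to a letter-preserving bijection between the positions of the two lists. Two adjacent positions of an $S$-word are *linked* if their images are adjacent, in the same order, in a $T$-word. A covered position must be linked to a neighbor. Conversely, if all positions are linked, the maximal linked runs form a complete cover.

A crossing letter can be matched in two ways. It *points left* if its occurrences are matched according to the entering arc, and *points right* if they are matched according to the leaving arc. The letters $c_1,c_2$ are linked exactly when they point the same way. Every other adjacent pair occurs once in each list. It is linked exactly when each crossing letter in the pair points toward the other letter.

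Suppose the formula is satisfiable. Let $x_i$ point right if its literal is true, and left otherwise. In a clause $A\vee B\vee F$, direct $(c_1,c_2)$ as follows:
$$\begin{cases}(\text{right},\text{right})&\text{if }F\text{ is true},\\(\text{left},\text{right})&\text{if }F\text{ is false and }A\text{ is true},\\(\text{left},\text{left})&\text{if only }B\text{ is true}.\end{cases}$$
In the first case, $p$ is linked to $f$, $c_1$ to $c_2$, and $p'$ to $c_2$. In the second, $c_1$ is linked along both entering arcs, and $c_2$ is linked to $a$ and to $p'$. In the third, $p$ is linked to $c_1$, $c_1$ to $c_2$, and $p'$ to $b$.

Both occurrences of each $x_i$ are linked in the direction in which it points. Indeed, directions alternate along its path, $c_2$ points right whenever $a$ points left, and the crossing of a unit clause points left. The two-letter words on terminal arcs are linked internally. Thus there is a complete cover.

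Now take any bijection, and set $x$ true exactly when $x_1$ points right. Suppose all occurrences of $x_1,\dots,x_{20}$ are linked. Considering the occurrences along the arc $(x_i,x_{i+1})$ shows that $x_i$ points right if and only if $x_{i+1}$ points left. So every $x_i$ points right exactly when its literal is true.

Consider a clause for which all occurrences of its own letters and of the letters of its variables are linked. If it is a unit clause, then $a$ cannot point right, so the clause is true. If it is $A\vee B\vee F$ and is false, then $f$ points left and $a,b$ point right. To link $p$ and $p'$, the letter $c_1$ must point left and $c_2$ must point right. The occurrence of $c_2$ before $a$ is then unlinked, a contradiction.

An unlinked position concerns at most five clauses. Hence, for a far formula, every solution leaves at least $\gamma m/5$ positions of the $S$-words uncovered.

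*General $k$.* Replace each letter of color 0 by its own word of $\lfloor k/2\rfloor$ new letters, and each letter of color 1 by its own word of $\lceil k/2\rceil$ new letters. Since colors alternate, a complete cover becomes a complete cover with blocks of length at least $k$.

Conversely, take a solution of the new instance. Fix $i\le\lfloor k/2\rfloor$, and keep only the $i$th letter of every replacement. Any $k$ consecutive positions contain one kept letter of each color, so we obtain a solution of the old instance. Summing over $i$, a far formula leaves at least $\lfloor k/2\rfloor\gamma m/5\ge\gamma km/15$ positions uncovered.

Finally, take words $y_1,\dots,y_j,z_1,\dots,z_j$, each of $k$ further new letters. Writing $S_i,T_i$ for the lengthened words, put
$$s=S_1y_1\cdots S_jy_j\,z_1\cdots z_j,\qquad t=T_1z_1\cdots T_jz_j\,y_1\cdots y_j.$$
The added words can all be covered. No block contains both a list letter and an added letter, because list letters border only $y$-words in $s$ and only $z$-words in $t$. As $n=O(km)$, this proves (a) with a gap $\delta_0$ independent of $k$.

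*Binary strings.* Take an instance of (a) with $k=2$, and let $h=\lceil3/\delta_0\rceil$. Replace each letter $a$ by $(a,1)\cdots(a,h)$. Encode these pairs by distinct binary codewords $110\,\xi_10\,\xi_20\cdots\xi_\nu0$ of a common length $\beta=O(\log n)$, and set $k=2h\beta$. A complete cover remains complete.

Conversely, $11$ occurs only at the start of a codeword, so every block aligns the codeword boundaries. A block of length $L\ge2h\beta$ contains $\mu\ge\max\{2h-1,\,L/\beta-2\}$ complete codewords. Choose $i\in\{1,\dots,h\}$ uniformly, and keep only the complete codewords with second component $i$.

The block retains $\mu/h$ codewords on average. It retains at least two, except for at most one value of $i$. For that value it retains one, and we discard it. The result is a solution of the original instance, to which the block contributes on average at least
$$\frac{\mu-1}{h}\ge\frac{L-3\beta}{h\beta}\ge\left(1-\frac3{2h}\right)\frac{L}{h\beta}.$$
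The encoding therefore raises the similarity by at most $3/(2h)\le\delta_0/2$. Both parts hold with $\delta'=\delta_0/2$. □

## 7. Hardness for small parameters

By Proposition 4, MCCB is polynomial when both $k$ and $q$ are fixed, with exponent $O(D)$. For a fixed alphabet, this exponent is nearly optimal under ETH.

**Theorem 4.** *For every fixed $k\ge2$, MCCB is W[1]-hard with parameter $q$. For every fixed $q\ge2$, it is W[1]-hard with parameter $k$ and, unless ETH fails, it has no algorithm with running time $f(k)\,n^{o(D/k^3)}$ for any computable $f$.*

**Proof.** In unary bin packing, items of sizes $a_1,a_2,\dots$, written in unary, must be packed into $b$ bins of capacity $B$. Jansen et al. (2013) show that this problem is W[1]-hard with parameter $b$. They also show that, under ETH, it cannot be solved in time $f(b)|I|^{o(b/\log b)}$, where $|I|$ is the input length. After removing trivial instances and adding unit items, we may assume that $b\ge2$ and $\sum_ia_i=bB$.

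We use $b+2$ *types* $x_1,\dots,x_b,y,y'$. For item $i$, form a sequence of pairs by concatenating the groups
$$(y,y')\,(x_{j+1},x_j)^{a_i}\,(y',y),\qquad j=1,\dots,b-1.$$
Let $c_\tau$ be the total number of pairs with second entry $\tau$, so that $c_{x_1}=bB$. Define demands $B$ for $x_1$, $c_{x_j}+B$ for $x_j$ with $j\ge2$, and $c_y,c_{y'}$ for $y,y'$. Read each sequence as a sequence of entries. We claim that the items can be packed exactly when the demands can be met by selecting entries of which no two are adjacent.

The total demand equals the number of pairs, so one entry must be selected from every pair. Non-adjacency then means that each sequence uses first entries in an initial run of pairs, and second entries afterwards.

Compare this with selecting all second entries. A run ending strictly inside a group raises the count of $y$ by one, and a run of complete groups leaves it unchanged. So every run must consist of complete groups. A run of $j-1$ groups for item $i$ moves exactly $a_i$ units from type $x_1$ to type $x_j$, and we interpret it as putting item $i$ in bin $j$. The demands now say precisely that every bin has load $B$. This proves the claim.

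To encode the selection problem, choose $z\ge1$ with $\ell=2k-1-2z\ge1$. Give the types distinct codewords $w_\tau$ of length $\ell$ that begin and end with nonzero letters and avoid $0^z$. Let $s$ be the concatenation of *cells* $0^zw_\tau0^z$, one for each unit of demand. Encode a sequence $\tau_1,\tau_2,\dots$ as $0^zw_{\tau_1}0^zw_{\tau_2}\cdots0^z$, and let $t$ consist of these encodings separated by $11$. Equalize the lengths by padding $s$ with zeros or $t$ with ones.

The string $t$ avoids $0^{z+1}$. Since $k\ge z+1$, every interval of $s$ of length at least $k$ that is not inside a cell contains $0^{z+1}$. Thus all blocks lie inside cells, and a cell, having length $2k-1$, holds at most one.

As $\ell$ is odd, $11$ is not a codeword. The occurrences of a cell in $t$ are therefore exactly the entries of its type, and two occurrences of cells overlap exactly when the entries are adjacent. So OPT equals the total length of the cells if and only if the items can be packed.

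It remains to supply $b+2$ codewords. For fixed $k$, take $z=1$ and $q=b+3$, and use the words that repeat one nonzero letter. For fixed $q$, take $z=\lceil\log_q(4k)\rceil$. Among the words of length $\ell$ that begin and end with $1$, a fraction of at most $2kq^{-z}\le1/2$ contains $0^z$. This leaves at least
$$q^{\ell-2}/2\ge D/(32q^4k^2)$$
codewords. Choose the least $k$ for which the right-hand side is at least $b+2$, which also ensures $\ell>2$. Then $k=\Theta(\log b)$ and $D=O(k^2b)$, so $D/k^3=O(b/\log b)$. Both reductions take polynomial time, and the theorem follows. □

## 8. Conclusions

We have extended the NP-completeness of MCCB to all block lengths $2\le k\le n^{1-\varepsilon}$ and alphabet sizes $2\le q\le n$ with $q^{2k-1}\ge n^\varepsilon$. Unless P = NP, our bounds on the error match up to a constant factor when $q^{2k-1}\ge k^Cn$, and up to a polylogarithmic factor when $q^{2k-1}\le k^Cn$. Over a fixed alphabet, the best error changes from polynomially small to constant at $k\approx\frac12\log_qn$.

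The results are asymptotic, and the constants in the reductions have not been optimized. The exact constant in the error $\Theta(\rho)$, and the best multiplicative ratio for unrestricted MCCB, remain open.
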